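\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hj}{\hat\jmath}

\title{One Attention Head Is Exponentially More Efficient\\ than Graph Convolution of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph attention was designed to let a node ignore unhelpful neighbors. In the two-class contextual stochastic block model, Fountoulakis et al.\ found that attention separates the edges when the features already classify the nodes, and fails to do so when the features are noisy. We ask whether attention can do anything that a deep nonlinear convolutional network of comparable size cannot. We prove that it can when there are many classes. There is a contextual stochastic block model on $n$ nodes in which one attention head, aggregating $O(\log n)$ bits per node, classifies every node correctly. In the same model, every convolutional network that aggregates $o(\sqrt n/\log^6n)$ bits per node misclassifies almost every node. The lower bound is unconditional. It allows any depth, any nonlinearities, any associative and commutative aggregator, and unlimited global computation between layers. More generally, for noisy low-dimensional features and up to logarithmic factors, small convolutional networks stop working at the Kesten--Stigum threshold, while one attention head works down to the information-theoretic threshold. The main tool is a masking theorem: adaptively chosen convolutions reveal very little about a graph of low degree that is covered by Erd\H{o}s--R\'enyi noise.
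\end{abstract}

\section{Introduction}

In a graph convolution~\cite{KW17}, each node sends the same message to all of its neighbors. In graph attention~\cite{V18}, the weight of a message also depends on the node that receives it. This is a basic dividing line among graph neural networks~\cite{BBCV21}. The usual argument for attention is that a receiver can discard inter-class edges, which should make the network robust to structural noise.

Fountoulakis, Levi, Yang, Baranwal and Jagannath~\cite{FLYBJ23} tested this argument on the contextual stochastic block model (CSBM)~\cite{DSMM18} with two classes. In their ``easy regime'', attention separates intra-class from inter-class edges, but the graph is not needed. In their ``hard regime'', no attention score computed from two feature vectors separates the edges. They also showed that attention can match the better of a linear classifier and one simple convolution. A convolutional layer with a skip connection can do that too. So the following question remains. \emph{Is there a regime in which attention classifies the nodes, while neither the features alone nor any convolutional network of comparable size can?}

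We show that such a regime appears when the number of classes $K$ grows. A noisy feature vector may be useless for naming the class of a node and still rule out most classes. A node can then discard most of its inter-class edges. It must do so before aggregating, and which edges to discard depends on the receiver. The main work is to prove that many rounds of convolution cannot imitate this.

Let $p$ and $q$ be the intra-class and inter-class edge probabilities, and let $\lambda=n(p-q)^2/(K^2q)$. Up to a constant, $\lambda$ is the Kesten--Stigum signal-to-noise ratio of the graph~\cite{A18}. The \emph{size} of a network is the number of bits that a node aggregates over all layers, roughly depth $\times$ width $\times$ precision. Ignoring logarithmic factors, our results are the following.
\begin{enumerate}
\item One attention head classifies all nodes when $K\lambda\gg1$, even if the distance between neighboring class means is below the standard deviation (Theorem~\ref{thm:attention}). When $K\lambda\ll1$, no method improves on the features alone (Proposition~\ref{prop:it}).
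\item A convolutional network of any depth needs size $\lambda^{-1/2}$ to improve on the features alone by a constant (Theorem~\ref{thm:deep}). This follows from a masking theorem for arbitrary graphs of low degree (Theorem~\ref{thm:mask}).
\item For one convolutional layer, size $1+1/\lambda$ is necessary and sufficient (Theorem~\ref{thm:one}).
\item Hence attention is exponentially more efficient than convolution between the information-theoretic threshold and the Kesten--Stigum threshold (Corollary~\ref{cor:phases}). The gap in size can be $O(\log n)$ against $\sqrt n/\log^6n$, with accuracy $1$ against $o(1)$ (Corollary~\ref{cor:example}).
\end{enumerate}

\subsection{Limitations of the theoretical setting}

For deep networks, our lower bound $\lambda^{-1/2}$ and upper bound $\lambda^{-1}$ do not match. They locate the threshold at which convolution becomes polynomially expensive, but not the exponent of the cost.

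The separation requires many classes. Our constructions use features of fixed dimension and a homophilous graph, and they use the parameters of the model. We do not analyze training and we report no experiments. Finally, we count bits. Some restriction of this kind is needed, since the single real number $\sum_jA_{ij}2^{-j}$ encodes the whole neighborhood of node $i$.

\subsection{Relevant work}

After~\cite{FLYBJ23}, Javaloy et al.~\cite{JSLV23} and Ma et al.~\cite{M25} compared particular attention and convolution architectures on the two-class CSBM. The closest result to ours is by Laha, Liu and Austern~\cite{LLA26}. They study regression on a geometric graph contaminated by Erd\H{o}s--R\'enyi edges. Their attention network screens neighbors by feature similarity and averages the survivors, and our construction follows the same principle. Their lower bound concerns mean aggregation at fixed depth, with bounded weights and odd Lipschitz activations. Such networks cannot amplify a weak signal, whereas the networks that we rule out may use arbitrary functions. That side information can help below the Kesten--Stigum threshold when there are many classes was shown in~\cite{KMS16}.

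Whether messages need to depend on the receiver has been questioned empirically by Tailor et al.~\cite{TOLL22}, and studied in terms of logical expressivity by Grohe and Rosenbluth~\cite{GR24}. Brody et al.~\cite{BAY22} showed that the original attention architecture ranks neighbors independently of the receiver. Communication arguments give size lower bounds for message passing~\cite{L20} and separate self-attention from other sequence models~\cite{SHT23}. A count of the bits received by each node cannot prove our result, because the successful attention head receives fewer bits than the failing convolutional network. To our knowledge, no size separation between attention and convolution of unrestricted depth was known for node classification in a random graph model.

A convolution with sum aggregation is a matrix-vector product. Amsel et al.~\cite{ACKHMM24} prove tight lower bounds for recovering a fixed sparsity pattern from adaptive matrix-vector products, using an invariance property of Wishart matrices. No such invariance is available for Boolean matrices or for general aggregators. Our proof uses the link between mutual information and Hellinger distance from information complexity~\cite{BJKS04}, and Shearer's entropy argument~\cite{CGFS86}. The construction in Theorem~\ref{thm:one} uses bucketing in the style of~\cite{CCF02}.

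\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. The labels $y_1,\dots,y_n$ are independent and uniform on $[K]$. Given the labels, the features $X_i\sim N(\mu_{y_i},I_m)$ and the edges of an undirected graph $A$ are independent. A pair of distinct nodes is an edge with probability $p$ if their labels agree, and with probability $q$ otherwise. We write $j\sim i$ when $A_{ij}=1$. For $K=2$ this is the model of~\cite{FLYBJ23}, scaled to unit variance.

\begin{assumption}\label{ass}
The dimension $m$ and a number $\rho>1$ are fixed. We have $0<q\le1/4$ and $q<p\le\min\{\rho q,3/4\}$. For some $\kappa\in(0,1]$, the means satisfy $\|\mu_c-\mu_{c'}\|\ge2\kappa$ whenever $c\ne c'$.
\end{assumption}

This assumption holds in every statement about the CSBM. All other parameters may depend on $n$, which is taken to be large. Constants $C,C_0,C_1$, and those in $O(\cdot)$, depend only on $m$ and $\rho$. Put
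\[
d=nq,\qquad a=\frac{n(p-q)}K,\qquad \lambda=\frac{a^2}d,\qquad s=8\sqrt{\log n},\qquad \ell=\frac s\kappa .
\]
A node has about $d$ neighbors that are pure noise, and about $a$ further neighbors in its own class.

The \emph{accuracy} of a classifier $\hat y$ is $\frac1n\sum_i\Pr[\hat y_i=y_i]$. The best accuracy without the graph is
\[
\alpha_0=\E\max_c\Pr[y_1=c\mid X_1].
\]
A classifier is \emph{perfect} if $\hat y=y$ with probability $1-O(1/n)$.

An \emph{attention head} with score $\Psi$ computes
\begin{equation}\label{eq:head}
h_i=\sum_{j\in N_i}\gamma_{ij}X_j,\qquad
\gamma_{ij}=\frac{\exp\Psi(X_i,X_j)}{\sum_{k\in N_i}\exp\Psi(X_i,X_k)},
\end{equation}
where $N_i$ consists of $i$ and its neighbors.

For convolution we use a very broad definition. Recall that a commutative monoid is a set with an associative and commutative operation $\oplus$ that has an identity.

\begin{definition}[Convolutional network]\label{def:conv}
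Fix finite commutative monoids $\cM_1,\dots,\cM_L$. In layer $t$, the network chooses a message $v_j^t\in\cM_t$ for each node $j$, and obtains the aggregates
\[
\Pi_i^t=\bigoplus_{j\sim i}v_j^t,\qquad i\in[n].
\]
The messages are arbitrary measurable functions of all features and all earlier aggregates of all nodes. The output $\hat y$ is an arbitrary measurable function of the features and the transcript $\Pi=(\Pi_i^t)_{i,t}$. The \emph{size} of the network is $S=\sum_t\log_2|\cM_t|$.
\end{definition}

A layer that sums $F$ channels of $b$-bit integers has size $F(b+\log_2n)$. A layer that takes their maxima has size $Fb$. One extra channel gives the degrees, and hence mean aggregation and symmetric normalization. So the definition contains fixed-point versions of GCN~\cite{KW17}, GIN~\cite{XHLJ19}, GraphSAGE with mean or max pooling~\cite{HYL17}, and polynomial graph filters.

Every operation that does not read the edges is free. This includes multilayer perceptrons, skip connections, node identifiers, virtual nodes, and even global self-attention among the node states. Our lower bounds extend to randomized networks by conditioning on the random seed.

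\section{Filtering edges with attention and its implications for perfect node classification}

Since the features are noisy, we do not try to recognize edges between classes with nearby means. We only discard edges whose endpoints have clearly different features. Let
\begin{equation}\label{eq:score}
\Psi(x,x')=-s\sum_{k=1}^m\Big(\mathrm{ReLU}(x'_k-x_k-s)+\mathrm{ReLU}(x_k-x'_k-s)\Big).
\end{equation}
Like the score in~\cite{FLYBJ23}, this is a two-layer perceptron. It has $2m$ hidden units and does not depend on $K$, $p$, $q$ or the means.

\begin{theorem}\label{thm:attention}
Suppose that, for a sufficiently large constant $C_0$,
\begin{equation}\label{eq:cond}
K\lambda\ge C_0\,\ell^{m+2}\log n .
\end{equation}
Let $h_i$ be given by \eqref{eq:head} and \eqref{eq:score}. Then there is a function $f$ such that $\hat y_i=f(X_i,h_i)$ is perfect. The vector $h_i$ is computed from $m+1$ sums over the neighbors of $i$, and the conclusion still holds if each summand is rounded to $O(\log n)$ bits.
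\end{theorem}

With high probability, every intra-class edge has unnormalized weight exactly $1$. A noise edge has expected weight $O(\ell^m/K)$. Thus attention keeps the $a$ useful neighbors and reduces the noise from $d$ neighbors to about $d\ell^m/K$. This multiplies $\lambda$ by about $K/\ell^m$. The weighted average then determines $\mu_{y_i}$ to within distance less than $\kappa$. The details are in Appendix~\ref{app:attention}.

If $1/\kappa$ is at most polylogarithmic, condition \eqref{eq:cond} is optimal up to logarithmic factors.

\begin{proposition}\label{prop:it}
Every classifier based on $(X,A)$ has accuracy at most $\alpha_0+\sqrt{K\lambda}$.
\end{proposition}

\section{Structural noise and its implications for graph convolution}

\subsection{Networks of any depth}

Our main technical result involves neither labels nor features.

\begin{theorem}[Masking]\label{thm:mask}
Let $n\ge7$, $0<q\le1/2$ and $d=nq$, and let $\Delta$ be a positive integer. Let $G$ be a random graph on $[n]$ with any distribution and with maximum degree at most $\Delta$. Obtain $A$ by flipping each pair of $G$ independently with probability $q$. Run on $A$ a convolutional network of size $S$ that has no other input. Then
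\begin{equation}\label{eq:mask}
I(G;\Pi)\le60\,nS\,\frac{\Delta}{\sqrt d}\,\log(n+1).
\end{equation}
If the network has one layer, then also
\begin{equation}\label{eq:maskone}
\sum_{i=1}^nI(G;\Pi_i)\le1152\,nS\,\frac{\Delta^2}{d}\,\log(n+1).
\end{equation}
\end{theorem}

The transcript has $nS$ bits, and \eqref{eq:mask} says that at most a fraction of order $\Delta\log n/\sqrt d$ of them concern $G$. This is false for attention. Suppose that $G$ is a uniformly random subgraph of a known perfect matching and $q\le1/4$. If each node attends to its partner, one bit per node reveals $\Omega(n)$ bits about $G$.

The proof, in Appendix~\ref{app:mask}, starts from the following fact. If many more than $S$ random senders have been aggregated, then for most $j$, adding the message of $j$ hardly changes the distribution of the aggregate. In a convolution, the exceptional senders are the same for all receivers, so they account for few edges of $G$.

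There are two obstacles to using this fact. The messages are chosen adaptively and hence depend on the noise. Also, each edge enters the aggregates of both of its endpoints. We handle both by using only the noise edges that lead into a random set $J$ of about $\pi n$ nodes. We give away the aggregates of $J$ at a cost of $\pi nS$ bits, after which each of these edges affects only one receiver. The network does not know $J$, so its messages carry only $O(\pi nS)$ bits about these edges. Each receiver still has about $\pi d$ of them, which is enough to hide $\Delta$ senders if $\pi d\gg S\Delta^2$. Balancing the costs gives $\pi\approx\Delta/\sqrt d$.

In the CSBM we can take $\Delta=O(a)$, so that $\Delta/\sqrt d=O(\sqrt\lambda)$.

\begin{theorem}\label{thm:deep}
Suppose that $a\ge\log n$. Every convolutional network of size $S$, of any depth, has accuracy at most
\[
\alpha_0+C\big(S\sqrt\lambda\,\log n\big)^{1/2}+\frac1n .
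\]
\end{theorem}

Since $K\lambda=a(p-q)/q\le\rho a$, the hypothesis $a\ge\log n$ follows from \eqref{eq:cond}. The proof does not use that the features are Gaussian or of low dimension.

\subsection{Networks with one layer}

A one-layer network has a \emph{node-wise readout} if $\hat y_i$ depends only on $X$ and $\Pi_i$. For such networks we determine the required size up to a factor $\ell^2\log^{O(1)}n$.

\begin{theorem}\label{thm:one}
Suppose that \eqref{eq:cond} holds.
\begin{enumerate}
\item Every one-layer convolutional network of size $S$ with a node-wise readout has accuracy at most $\alpha_0+C(S\lambda\log n)^{1/2}+1/n$.
\item There is a perfect one-layer convolutional network with sum aggregation, a node-wise readout, and size $O\big((1+\lambda^{-1}\ell^2\log n)\log n\big)$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:cond}, the size in part 2 is $O(K\log n)$. So for two classes, convolution reproduces Theorem~\ref{thm:attention} at the same size up to a constant factor.

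\subsection{Three regimes}

Combining these results gives a phase diagram.

\begin{corollary}\label{cor:phases}
Fix $p/q>1$, $\kappa$ and $\gamma>0$. Let $K=n^{\Omega(1)}$ and $d=K^\gamma$.
\begin{enumerate}
\item If $\gamma<1$, every classifier has accuracy at most $\alpha_0+o(1)$.
\item If $1<\gamma<2$, one attention head is perfect. Every convolutional network of size at most $K^{1-\gamma/2}/\log^2n$ has accuracy at most $\alpha_0+o(1)$.
\item If $\gamma>2$, a convolutional network of size $O(\log n)$ is perfect.
\end{enumerate}
\end{corollary}

Indeed, here $\lambda=\Theta(K^{\gamma-2})$ and $\ell=O(\sqrt{\log n})$. Part 1 follows from Proposition~\ref{prop:it}, part 2 from Theorems~\ref{thm:attention} and~\ref{thm:deep}, and part 3 from Theorem~\ref{thm:one}. With closely spaced means, the gap in accuracy is as large as possible.

\begin{corollary}\label{cor:example}
Let $m=1$, $p=1/2$, $q=1/4$, $K=\lfloor n/\log^5n\rfloor$ and $\mu_c=2c/\sqrt{\log n}$. Then one attention head is perfect, and every convolutional network of size $o(\sqrt n/\log^6n)$ has accuracy $o(1)$.
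\end{corollary}

To check this, take $\kappa=1/\sqrt{\log n}$, so that $\ell=8\log n$. Then $K\lambda=n/(4K)\ge\frac14\log^5n$, which gives \eqref{eq:cond}. Also $\sqrt\lambda=O(\log^5n/\sqrt n)$. Without the graph, the nearest mean is the optimal guess. With $\Phi$ the standard normal distribution function, this gives $\alpha_0=1-2(1-1/K)\Phi(-\kappa)\le\kappa+1/K=o(1)$.

\section{Summary of implications for practitioners}

\subsection{When is attention worth its cost? Many classes and many irrelevant edges}

Attention does not have to separate the edges in order to help. It is enough that the features rule out most of the irrelevant ones. The gain in our model grows with the number of classes that the features can tell apart, so a benchmark with few classes may hide it.

\subsection{Can other components replace it? Attention has to act on the edges}

Extra depth, stronger nonlinearities, other aggregators and global self-attention that ignores the edges all fall under Definition~\ref{def:conv}. In the middle regime of Corollary~\ref{cor:phases}, none of them helps until depth $\times$ width $\times$ precision is polynomial in $n$.

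\section{Conclusion and future work}

We showed that letting a receiver weight its edges can reduce the size of a graph neural network exponentially. This happens in a CSBM whose features are too noisy to classify the nodes, for graphs between the information-theoretic and Kesten--Stigum thresholds.

The main open problem is whether $\Delta/\sqrt d$ in \eqref{eq:mask} can be replaced by $\Delta^2/d$, up to logarithms. That would show that depth gives convolution essentially no advantage over the single layer of Theorem~\ref{thm:one}. It would also be useful to treat high-dimensional features, and to know whether gradient descent finds a score like \eqref{eq:score}.

\appendix

\section{Proofs}

For distributions on a finite set, let $\Hel(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. This is the square of a metric. It is convex in each argument, it obeys the data processing inequality, and it is at most $\KL(P\|Q)$. We begin with two general facts.

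\begin{observation}\label{obs}
Let $W_1,\dots,W_N$ be independent, let $V$ be any random variable, and put $c_u=I(W_u;V\mid W_1,\dots,W_{u-1})$. Then $\sum_uc_u=I(W;V)$, and $I(W_T;V)\le\sum_{u\in T}c_u$ for every $T\subseteq[N]$. If $1\notin T$, then also $I(W_T;V\mid W_1)\le\sum_{u\in T}c_u$.
\end{observation}

\begin{proof}
For $T'\subseteq[u-1]$, independence gives
\[
I(W_u;V\mid W_{T'})=I(W_u;V,W_{T'})\le I(W_u;V,W_{[u-1]})=c_u .
\]
Now apply the chain rule.
\end{proof}

\begin{lemma}\label{lem:change}
Let $P,Q,P'$ be distributions on a finite set, with $P'$ absolutely continuous with respect to $P$. If $P\le e^MQ$ pointwise and $M\ge2$, then
\[
\E_{P'}\log\frac PQ\le M\big(\KL(P'\|P)+9\,\Hel(P,Q)\big).
\]
\end{lemma}

\begin{proof}
On the support of $P$ let $u=\sqrt{Q/P}$, and let $\eta=2/M\le1$. We claim that
\[
(P/Q)^{1/M}=u^{-\eta}\le1+\eta(1-u)+8(1-u)^2 .
\]
For $u\ge1/2$ this is Taylor's theorem at $u=1$, because the second derivative of $u^{-\eta}$ is at most $16$ there. For $u<1/2$, the left side is at most $e$ and the right side is at least $3$.

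We have $\E_P(1-u)=\Hel(P,Q)/2$ and $\E_P(1-u)^2\le\Hel(P,Q)$. Hence $\E_P(P/Q)^{1/M}\le1+9\Hel(P,Q)$. To finish, apply the Donsker--Varadhan inequality $\E_{P'}F\le\KL(P'\|P)+\log\E_Pe^F$ with $F=M^{-1}\log(P/Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attention}}\label{app:attention}

Let $X'$ be the feature of an independent node with a uniform label, and let $g\sim N(0,I_m)$. By Assumption~\ref{ass}, a unit cube contains $O(\kappa^{-m})$ of the means. Summing the Gaussian densities cube by cube shows that
\begin{equation}\label{eq:density}
\text{the density of $X'$ is at most } \frac C{K\kappa^m}.
\end{equation}
Put $a'=(n-1)(p-q)/K\ge a/2$, $\varepsilon=1/(32\sqrt m)$ and $\tau=\varepsilon a/\ell$. Note that $s\tau/a'\le2\varepsilon\kappa$.

\begin{lemma}\label{lem:conc}
For a sufficiently large constant $C_1$, suppose that $a\ge C_1\ell\log n$, and let $\nu=\lambda/(C_1\ell^2\log n)$. Let $\varphi_x:\R^m\to[-1,1]$, $x\in\R^m$, be a measurable family with $\E\varphi_x(X')^2\le\nu$ for all $x$. Then $\tau\ge1$, and with probability at least $1-2/n$, every node $i$ satisfies
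\[
\Big|\sum_{j\sim i}\varphi_{X_i}(X_j)-(n-1)q\,\E_{X'}\varphi_{X_i}(X')-a'\,\E_g\varphi_{X_i}(\mu_{y_i}+g)\Big|\le\tau .
\]
\end{lemma}

\begin{proof}
Condition on $(y_i,X_i)$. The $n-1$ variables $A_{ij}\varphi_{X_i}(X_j)$ are independent and bounded by $1$. Each has mean
\[
q\,\E_{X'}\varphi_{X_i}(X')+\frac{p-q}K\,\E_g\varphi_{X_i}(\mu_{y_i}+g).
\]
Their total variance is at most $np\nu\le\rho\tau^2/(C_1\varepsilon^2\log n)$, and $\tau\ge C_1\varepsilon\log n$. For large $C_1$, Bernstein's inequality bounds the failure probability at node $i$ by $2n^{-2}$. Take a union bound over $i$.
\end{proof}

Since $a\ge K\lambda/\rho$, condition \eqref{eq:cond} with $C_0$ large gives $a\ge C_1\ell\log n$. By \eqref{eq:density}, it also gives
\begin{equation}\label{eq:mass}
(4s)^m\cdot(\text{maximum density of }X')\le\nu/2 .
\end{equation}

Let $w(u)=\exp(-s\sum_k(|u_k|-s)_+)$, so that $\exp\Psi(x,x')=w(x'-x)$. Then $h_i-X_i=U_i/D_i$, where
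\[
U_i=\sum_{j\sim i}w(X_j-X_i)(X_j-X_i),\qquad D_i=1+\sum_{j\sim i}w(X_j-X_i).
\]
These are the $m+1$ sums in the statement. We have $w=1$ on $[-s,s]^m$, $\int w\le(4s)^m$, and $w(u)u_k^2\le s^2$. If $|u_k|\ge2s$, then $w(u)|u_k|\le2se^{-s^2}$. Since $D_i\ge1$, it follows that $\|h_i-X_i\|_\infty\le3s$.

Apply Lemma~\ref{lem:conc} to the $m+1$ families $w(x'-x)$ and $w(x'-x)(x'_k-x_k)/s$. The square of each is at most $w(x'-x)$, so \eqref{eq:mass} gives the required second moment bound.

Next, $\Pr[\|g\|_\infty>s/2]\le2mn^{-8}$. So with probability $1-O(1/n)$, all $m+1$ conclusions of the lemma hold, and in addition
\begin{equation}\label{eq:close}
\|X_i-\mu_{y_i}\|_\infty\le s/2\quad\text{for all }i .
\end{equation}
On this event, $u=\mu_{y_i}+g-X_i$ satisfies $w(u)=1$ whenever $\|g\|_\infty\le s/2$. By the symmetry of $g$,
\[
\E_gw(u)=1-O(n^{-8}),\qquad \E_g[w(u)u]=\mu_{y_i}-X_i+O(sn^{-8}).
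\]
Define
\[
\bar D(x)=1+a'+(n-1)q\,\E w(X'-x),\qquad \bar U(x)=(n-1)q\,\E[w(X'-x)(X'-x)].
\]
We have shown that
\[
|D_i-\bar D(X_i)|\le2\tau,\qquad\|U_i-\bar U(X_i)-a'(\mu_{y_i}-X_i)\|_\infty\le2s\tau .
\]

Let $f(X_i,h_i)$ be the class whose mean is nearest to
\[
\hat\mu_i=X_i+\frac{\bar D(X_i)(h_i-X_i)-\bar U(X_i)}{a'} .
\]
Since $\bar D(X_i)(h_i-X_i)=U_i+(\bar D(X_i)-D_i)(h_i-X_i)$, we get
\[
\|\hat\mu_i-\mu_{y_i}\|_\infty\le8s\tau/a'\le16\varepsilon\kappa .
\]
So $\|\hat\mu_i-\mu_{y_i}\|\le\kappa/2$, and $\hat y_i=y_i$.

Finally, round each summand of $U_i$ and $D_i$ to a multiple of $n^{-4}$. This moves $h_i$ by at most $n^{-2}$. Since $\bar D\le n$ and $a'\kappa\ge1$, it moves $\hat\mu_i$ by at most $\kappa/n$, which does not change the nearest mean. \qed

\subsection{Proof of Proposition~\ref{prop:it}}

We first relate information to accuracy. Suppose that $\hat y_i$ is a function of $X$ and an observation $O_i$. If $O_i$ were independent of $y_i$ given $X$, then $\hat y_i$ would be correct with probability at most $\alpha_0$. By the inequalities of Pinsker and Jensen, the accuracy is therefore at most
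\begin{equation}\label{eq:pinsker}
\alpha_0+\Big(\frac1{2n}\sum_iI(y_i;O_i\mid X)\Big)^{1/2}.
\end{equation}
The labels are independent given $X$. So if $O_i=O$ for all $i$, the sum in \eqref{eq:pinsker} is at most $I(y;O\mid X)$.

Take $O=A$, and compare the law of $A$ given $y$ with the Erd\H{o}s--R\'enyi law of density $q$. This gives
\[
I(y;A\mid X)\le\frac{n^2}{2K}\,\KL\big(\mathrm{Ber}(p)\|\mathrm{Ber}(q)\big)\le\frac{n^2(p-q)^2}{2Kq(1-q)}\le nK\lambda ,
\]
and the proposition follows. \qed

\subsection{Proof of Theorem~\ref{thm:mask}}\label{app:mask}

Let $\cM=\cM_1\times\dots\times\cM_L$, so that $\log|\cM|\le S$. Collect the messages of node $j$ in $V_j=(v_j^1,\dots,v_j^L)\in\cM$. Then $\Pi_i=\bigoplus_{j\sim i}V_j$. Let $V_0$ be the identity of $\cM$, and put $M=\log(n+1)\ge2$.

First consider a fixed table $V\in\cM^n$. For $B\subseteq[n]$ and $j\in\{0,\dots,n\}$, let $\beta_B^j$ be the law of
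\[
V_j\oplus\bigoplus_{u\in B'}V_u,\qquad\text{where $B'$ is a uniformly random subset of $B$.}
\]
Let $\bar\beta_B=\frac1{n+1}\sum_{j=0}^n\beta_B^j$. Note that $\beta_B^j\le e^M\bar\beta_B$.

\begin{lemma}\label{lem:sender}
Fix $V$. Let $B$ contain each node independently with probability $\theta>0$, and put $\delta_j=\E_B\Hel(\beta_B^j,\beta_B^0)$. Then
\[
\sum_{j=1}^n\delta_j\le\frac{4S}\theta,\qquad \E_B\Hel(\beta_B^0,\bar\beta_B)\le\frac{4S}{n\theta}.
\]
\end{lemma}

\begin{proof}
Fix $B$. Let $\xi_u$, $u\in B$, be independent fair bits, and let $Z=\bigoplus_{u:\xi_u=1}V_u$. Then $\sum_{u\in B}I(\xi_u;Z)\le H(Z)\le S$.

Given $\xi_u=0$ or $\xi_u=1$, the law of $Z$ is $P_0=\beta^0_{B\setminus u}$ or $P_1=\beta^u_{B\setminus u}$. With $\bar P=(P_0+P_1)/2$,
\[
I(\xi_u;Z)=\tfrac12\KL(P_0\|\bar P)+\tfrac12\KL(P_1\|\bar P)\ge\tfrac12\Hel(P_0,\bar P)+\tfrac12\Hel(P_1,\bar P)\ge\tfrac14\Hel(P_0,P_1).
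\]
Now average over $B$. The set $B\setminus u$ is independent of the event $u\in B$, so
\[
\theta\sum_{u=1}^n\E_B\Hel(\beta^u_{B\setminus u},\beta^0_{B\setminus u})\le4S .
\]
If $u\in B$, then $\beta_B^u$ and $\beta_B^0$ arise from $\beta^u_{B\setminus u}$ and $\beta^0_{B\setminus u}$ by the same random operation, which adds $V_u$ with probability $1/2$. If $u\notin B$, the two pairs coincide. Data processing gives the first claim. The second follows from the first by convexity.
\end{proof}

We now return to the network, whose table $V$ is random.

\paragraph{Step 1: noise, colors and slots.}
For each unordered pair $e$, let $W_e$ equal $*$, $0$ or $1$ with probabilities $1-2q$, $q$ and $q$. These variables are independent of each other and of $G$. Set $A_e=G_e$ if $W_e=*$, and $A_e=W_e$ otherwise. This flips each pair with probability $q$. Both $V$ and $\Pi$ are functions of $(G,W)$.

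Let $\pi\in(0,1]$. Independently of $(G,W)$ and of the other nodes, each node receives color $r\in[2\Delta]$ with probability $\pi/(2\Delta)$ for each $r$, and otherwise stays uncolored. Let $J_r$ be the set of nodes of color $r$, and let $J=\bigcup_rJ_r$.

A \emph{slot} is a pair $(i,r)\in[n]\times[2\Delta]$. For $k\in[\Delta]$, the two slots $(i,k)$ and $(i,k+\Delta)$ share a \emph{candidate}, written $j(i,r)$. It is the $k$th smallest neighbor of $i$ in $G$, or $0$ if there is no such neighbor. Candidates depend only on $G$, and each node is the candidate of at most $2\Delta$ slots.

A nonzero candidate $j$ is \emph{routed} to $(i,k)$ if $j\notin J_k$, and to $(i,k+\Delta)$ otherwise. Thus a candidate routed to $(i,r)$ never lies in $J_r$. Put $\hj(i,r)=j$ if the candidate $j$ is routed to $(i,r)$ and $W_{ij}=*$. Otherwise put $\hj(i,r)=0$. For $i\notin J$, define
\[
B_{i,r}=\{u\in J_r:W_{iu}\ne*\},\qquad Z_{i,r}=V_{\hj(i,r)}\oplus\bigoplus_{u\in J_r:\,W_{iu}=1}V_u .
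\]
Every neighbor $u$ of $i$ in $A$ either has $W_{iu}=1$, or has $W_{iu}=*$ and equals $\hj(i,r)$ for exactly one $r$. Hence
\begin{equation}\label{eq:split}
\Pi_i=\bigoplus_{u\notin J:\,W_{iu}=1}V_u\ \oplus\ \bigoplus_{r=1}^{2\Delta}Z_{i,r}\qquad\text{for }i\notin J.
\end{equation}

\paragraph{Step 2: a reference law that does not depend on $G$.}
Let $\Omega$ consist of the colors, the set $\{e:W_e=*\}$, and the values $W_e$ for all pairs of uncolored nodes. Then $\Omega$ is independent of $G$. Consider the refined transcript
\[
T=\big((\Pi_i)_{i\in J},\ (Z_{i,r})_{i\notin J,\,r\in[2\Delta]}\big).
\]
By \eqref{eq:split} and induction on $t$, the first $t$ layers of $T$, together with $\Omega$, determine the first $t$ layers of $\Pi$. They therefore determine the messages of layer $t+1$. This recursion defines a table $V(T,\Omega)$ for every array $T$ with entries in $\cM$. In this step, the laws $\beta$ are formed from that table.

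Given $(G,\Omega)$, all $B_{i,r}$ and $\hj(i,r)$ are fixed. The variables $W_{iu}$ with $i\notin J$ and $u\in B_{i,r}$ are independent fair bits. Each belongs to exactly one slot, because exactly one endpoint of its pair is colored. If the refined transcript equals $T$, then the bits of each slot produce $Z_{i,r}$ under the fixed table $V(T,\Omega)$. Therefore
\begin{equation}\label{eq:true}
\Pr[T\mid G,\Omega]\le\prod_{i\notin J}\prod_r\beta_{B_{i,r}}^{\hj(i,r)}(Z_{i,r}).
\end{equation}

Define
\[
\mathsf Q(T\mid\Omega)=|\cM|^{-|J|}\prod_{i\notin J}\prod_r\bar\beta_{B_{i,r}}(Z_{i,r}).
\]
This is a probability distribution in $T$, even though the table depends on $T$. To see this, run the network against the following simulator. At the start it draws a uniform $\Pi_i\in\cM$ for each $i\in J$. For each slot with $i\notin J$, it draws a uniform subset $B'\subseteq B_{i,r}$ and a uniform $j\in\{0,\dots,n\}$. All draws are independent. In layer $t$ it sets $Z^t_{i,r}=v_j^t\oplus\bigoplus_{u\in B'}v_u^t$, and it answers at uncolored nodes according to \eqref{eq:split}. By induction on $t$, the run produces $T$ if and only if the draws produce $T$ under the fixed table $V(T,\Omega)$. This event has probability $\mathsf Q(T\mid\Omega)$.

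Since $\mathsf Q$ does not depend on $G$, inequality \eqref{eq:true} gives
\begin{equation}\label{eq:reduce}
I(G;\Pi)\le I(G;T\mid\Omega)\le\E\log\frac{\Pr[T\mid G,\Omega]}{\mathsf Q(T\mid\Omega)}\le\pi nS+\sum_{i,r}\E\big[\ind_{i\notin J}\,F_{i,r}\big],
\end{equation}
where, with the laws formed from the actual table $V$,
\[
F_{i,r}=\log\frac{\beta_{B_{i,r}}^{\hj(i,r)}(Z_{i,r})}{\bar\beta_{B_{i,r}}(Z_{i,r})} .
\]

\paragraph{Step 3: one slot.}
Fix a slot $(i,r)$ and a coloring with $i\notin J$. Write $j=j(i,r)$, $\hj=\hj(i,r)$ and $W_{i,J_r}=(W_{iu})_{u\in J_r}$. Condition on $(G,V,\hj)$, and consider three laws for a pair $(B,Z)$.
\begin{itemize}
\item $P'$ is the conditional law of $(B_{i,r},Z_{i,r})$.
\item Under $P$, the set $B$ contains each element of $J_r$ independently with probability $2q$, and $Z\sim\beta_B^{\hj}$.
\item Under $Q$, the set $B$ is drawn in the same way, and $Z\sim\bar\beta_B$.
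\end{itemize}
The laws $P'$ and $P$ are the images, under the same map, of the conditional law and the prior law of $W_{i,J_r}$. Also $P\le e^MQ$, and $F_{i,r}$ is $\log(P/Q)$ evaluated at $(B_{i,r},Z_{i,r})$. By Lemma~\ref{lem:change},
\begin{equation}\label{eq:slot}
\E[F_{i,r}\mid G,V,\hj]\le M\,\KL(P'\|P)+9M\,\Hel(P,Q).
\end{equation}
The next two steps bound the sums of these two terms. Both terms are nonnegative, so we may drop the indicator $\ind_{i\notin J}$ after bounding them.

\paragraph{Step 4: the cost of adaptivity.}
Fix also a value of $G$. All information quantities in this step are conditional on that value. By data processing, the mean of $\KL(P'\|P)$ is at most $I(W_{i,J_r};V,\hj)$.

If $j=0$ or $j\in J_r$, then $\hj=0$ and this equals $I(W_{i,J_r};V)$. Otherwise $\hj$ is a function of $W_{ij}$, which is independent of $W_{i,J_r}$. In that case it is at most $I(W_{i,J_r};V\mid W_{ij})$.

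Apply Observation~\ref{obs} to the row $W_i=(W_{iu})_{u\ne i}$, with $W_{ij}$ listed first if $j\ne0$. In both cases we get the bound $\sum_{u\in J_r\setminus\{i\}}c_u$. Here $\sum_uc_u=I(W_i;V)$, and the $c_u$ do not depend on the coloring. Averaging over the coloring gives $\frac\pi{2\Delta}I(W_i;V)$.

Now apply Observation~\ref{obs} to all of $W$. Each pair lies in two rows, so
\[
\sum_iI(W_i;V)\le2I(W;V)\le2nS .
\]
Summing over the slots and averaging over $G$, we obtain
\begin{equation}\label{eq:kl}
\sum_{i,r}\E\big[\ind_{i\notin J}\,\KL(P'\|P)\big]\le2\pi nS .
\end{equation}

\paragraph{Step 5: the cost of the hidden senders.}
Since $\hj\in\{0,j\}$,
\[
\Hel(P,Q)=\E_B\Hel(\beta_B^{\hj},\bar\beta_B)\le2\,\E_B\Hel(\beta_B^j,\beta_B^0)+2\,\E_B\Hel(\beta_B^0,\bar\beta_B).
\]
The right side depends only on $(G,V)$ and $J_r$, and $J_r$ is independent of $(G,V)$. After averaging over $J_r$, the set $B$ contains each node independently with probability $\theta=\pi q/\Delta$. By Lemma~\ref{lem:sender}, the average is at most $2\delta_j+8S/(n\theta)$, where $\delta_0=0$.

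The numbers $\delta_j$ depend on $V$ but not on the receiver $i$. Each node is the candidate of at most $2\Delta$ slots, and there are $2\Delta n$ slots. Hence
\begin{equation}\label{eq:hel}
\sum_{i,r}\E\big[\ind_{i\notin J}\,\Hel(P,Q)\big]\le4\Delta\cdot\frac{4S}\theta+\frac{16\Delta S}\theta=\frac{32\,nS\Delta^2}{\pi d}.
\end{equation}

\paragraph{Step 6: conclusion.}
Combining \eqref{eq:reduce}--\eqref{eq:hel},
\[
I(G;\Pi)\le nSM\Big(3\pi+\frac{288\,\Delta^2}{\pi d}\Big).
\]
If $10\Delta\le\sqrt d$, take $\pi=10\Delta/\sqrt d$ to get \eqref{eq:mask}. Otherwise \eqref{eq:mask} follows from $H(\Pi)\le nS$.

For one layer, $V$ is deterministic, so the divergence terms in Step 4 vanish. Take $\pi=1/2$. For a coloring with $i\notin J$, the aggregate $\Pi_i$ is a function of $\Omega$ and $(Z_{i,r})_r$. Comparing the conditional law of $(Z_{i,r})_r$ with $\prod_r\bar\beta_{B_{i,r}}$ gives
\[
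I(G;\Pi_i)\le\sum_r\E[F_{i,r}\mid\text{coloring}].
\]
Since $\Pr[i\notin J]=1/2$, it follows that $I(G;\Pi_i)\le2\sum_r\E[\ind_{i\notin J}F_{i,r}]$. Now \eqref{eq:slot} and \eqref{eq:hel} give \eqref{eq:maskone}. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

Given the labels, let $G$ contain each intra-class pair independently with probability $(p-q)/(1-2q)\le1$, and no other pairs. Flipping each pair of $G$ with probability $q$ produces the CSBM graph.

Each degree in $G$ is binomial with mean at most $2a$. Let $\Delta=\lceil12a\rceil\le13a$. By the Chernoff bound and $a\ge\log n$, the maximum degree exceeds $\Delta$ with probability at most $n2^{-12a}\le1/n$. In that event, replace $G$ by the empty graph. This changes the accuracy of any classifier by at most $1/n$.

In the modified model, condition on $X$. The network now has no input other than $A$, and the flips are independent of $(y,G)$. So $y\to G\to\Pi$ is a Markov chain, and \eqref{eq:mask} gives
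\[
I(y;\Pi\mid X)\le I(G;\Pi\mid X)\le780\,nS\sqrt\lambda\,\log(n+1).
\]
The theorem follows from \eqref{eq:pinsker} with $O_i=\Pi$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

For part 1, use the modified model of Appendix~\ref{app:deep}. By \eqref{eq:maskone},
\[
\sum_iI(y_i;\Pi_i\mid X)\le\sum_iI(G;\Pi_i\mid X)=O(nS\lambda\log n).
\]
Apply \eqref{eq:pinsker} with $O_i=\Pi_i$.

For part 2, we use the notation of Appendix~\ref{app:attention}. For each $z\in\{0,2s\}^m$, tile $\R^m$ by half-open cubes of side $4s$ with corners in $z+4s\Z^m$. By \eqref{eq:mass}, each cube contains $X'$ with probability at most $\nu/2$. List the cubes of a tiling in any order and fill buckets greedily, closing a bucket once its probability reaches $\nu/2$. This gives at most $1+2/\nu$ buckets, each of probability at most $\nu$.

For each tiling, bucket and coordinate $k\in[m]$, use the channel
\[
\varphi(x')=\frac{x'_k-c_k(x')}{2s}\cdot\ind\{\text{the cube of $x'$ is in the bucket}\},
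\]
where $c(x')$ is the center of the cube containing $x'$. Then $|\varphi|\le1$ and $\E\varphi(X')^2\le\nu$. Node $j$ sends $\varphi(X_j)$ rounded to a multiple of $1/n$, which changes each sum by at most $1\le\tau$. The size of this layer is $O((1+1/\nu)\log n)$, as required.

For every $x$, some tiling has a cube that contains $x+[-s,s]^m$. Node $i$ selects such a cube for $x=X_i$, with center $c$, and reads the $m$ channels of its bucket. This defines $m$ families to which Lemma~\ref{lem:conc} applies.

Under \eqref{eq:close}, the point $\mu_{y_i}+g$ lies in the selected cube whenever $\|g\|_\infty\le s/2$. So the $k$th channel satisfies
\[
\E_g\varphi(\mu_{y_i}+g)=\frac{(\mu_{y_i}-c)_k}{2s}+O(n^{-8}).
\]
Node $i$ subtracts $(n-1)q\,\E\varphi(X')$ from its aggregate, multiplies by $2s/a'$, and adds $c_k$. With probability $1-O(1/n)$, this recovers every coordinate of $\mu_{y_i}$ to within $6s\tau/a'\le12\varepsilon\kappa$, for all $i$. The Euclidean error is less than $\kappa$, so the nearest mean is $\mu_{y_i}$. \qed

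\begin{thebibliography}{99}

\bibitem{A18} E.~Abbe. Community detection and stochastic block models: recent developments. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem{ACKHMM24} N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, and C.~Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

\bibitem{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem{BAY22} S.~Brody, U.~Alon, and E.~Yahav. How attentive are graph attention networks? In \emph{ICLR}, 2022.

\bibitem{BBCV21} M.~M. Bronstein, J.~Bruna, T.~Cohen, and P.~Veli\v{c}kovi\'c. Geometric deep learning: grids, groups, graphs, geodesics, and gauges. arXiv:2104.13478, 2021.

\bibitem{CCF02} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

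\bibitem{CGFS86} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{Journal of Combinatorial Theory, Series A}, 43, 1986.

\bibitem{DSMM18} Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel. Contextual stochastic block models. In \emph{NeurIPS}, 2018.

\bibitem{FLYBJ23} K.~Fountoulakis, A.~Levi, S.~Yang, A.~Baranwal, and A.~Jagannath. Graph attention retrospective. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2202.13060.

\bibitem{GR24} M.~Grohe and E.~Rosenbluth. Are targeted messages more effective? In \emph{LICS}, 2024.

\bibitem{HYL17} W.~L. Hamilton, R.~Ying, and J.~Leskovec. Inductive representation learning on large graphs. In \emph{NeurIPS}, 2017.

\bibitem{JSLV23} A.~Javaloy, P.~S\'anchez-Mart\'in, A.~Levi, and I.~Valera. Learnable graph convolutional attention networks. In \emph{ICLR}, 2023.

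\bibitem{KMS16} V.~Kanade, E.~Mossel, and T.~Schramm. Global and local information in clustering labeled block models. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem{KW17} T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.

\bibitem{LLA26} S.~Laha, S.~Liu, and M.~Austern. Graph attention network for node regression on random geometric graphs with Erd\H{o}s--R\'enyi contamination. arXiv:2601.23239, 2026.

\bibitem{L20} A.~Loukas. What graph neural networks cannot learn: depth vs width. In \emph{ICLR}, 2020.

\bibitem{M25} Z.~Ma, Q.~Zhang, B.~Zhou, Y.~Zhang, S.~Hu, and Z.~Wang. Graph attention is not always beneficial: a theoretical analysis of graph attention mechanisms via contextual stochastic block models. In \emph{ICML}, 2025. arXiv:2412.15496.

\bibitem{SHT23} C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. In \emph{NeurIPS}, 2023.

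\bibitem{TOLL22} S.~A. Tailor, F.~L. Opolka, P.~Li\`o, and N.~D. Lane. Do we need anisotropic graph neural networks? In \emph{ICLR}, 2022.

\bibitem{V18} P.~Veli\v{c}kovi\'c, G.~Cucurull, A.~Casanova, A.~Romero, P.~Li\`o, and Y.~Bengio. Graph attention networks. In \emph{ICLR}, 2018.

\bibitem{XHLJ19} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\end{thebibliography}

\end{document}
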